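# Minimax-Regret Defense Against Honey-X Deception: Factor Four Is Optimal Unless NP = RP

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Honey-X model of Gould and Vamvoudakis, a victim sees a zero-sum payoff matrix in which each column has been altered by at most $\Delta$ in $\ell_1$ norm. She maximizes her worst-case payoff by trusting what she sees. We ask how well she can limit the deceiver's *gain over honest play*, in the worst case over all true games consistent with the announcement. By this measure, trust can be worse than the best defense by an arbitrarily large factor, even in $2\times2$ games. For games with $m$ rows, we give a defense that solves $m+1$ linear programs and is within a factor of 4 of the best one on every announcement. Our main result is a matching lower bound: unless NP = RP, no deterministic polynomial-time defense guarantees a smaller constant. When the budget bounds each entry separately, the same results hold with 3 in place of 4.

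**Index Terms.** Game Theory, Deception, Minimax Regret, Hardness of Approximation

## I. Introduction

The worth of a deception depends on what its target can do about it. Gould and Vamvoudakis [1] study a deceiver who announces a bounded perturbation of a matrix game. Their Theorem 1 shows that a victim who maximizes her worst-case payoff behaves exactly like one who believes the announcement. They use this agreement to justify their victim model, and then score each deception by its *improvement*: the difference between the honest value of the game and the outcome obtained.

Maximizing the worst-case payoff and minimizing the worst-case improvement are different goals. The first is governed by true games that are bad for the victim whatever she does. The second counts only what she loses by being misinformed. This paper determines how far an efficient victim can get toward the second goal.

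*Related Work.* The agreement between trusting and robust victims has been extended to quantum games [2]. Other studies take the manipulator's side, and consider installing an equilibrium at least cost [3], completing a partly specified game [4], or lying about a signaling scheme [5].

Our objective is an instance of Savage's minimax regret [6]. When a *linear* objective has interval coefficients, optimizing for the midpoint gives a 2-approximation [7], and exact optimization is NP-hard for linear programs [8]. A recent preprint excludes factors below about 1.028 for such programs under the Unique Games Conjecture [9]. Trust is the analogue of the midpoint rule. However, a security level is a minimum of several uncertain linear functions, and we show that the midpoint guarantee then fails. We know of no earlier constant-factor algorithm or tight approximation threshold for this problem.

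Our lower bound uses the smooth and strong probabilistically checkable proofs (PCPs) of Paradise [10], together with the Valiant–Vazirani theorem [11]. This combination was proposed, for stable clustering, in [12]. We also borrow the use of PCPs for hardness of optimization over polytopes [13], the sequence form [14], the leftover hashing argument [15], and the pruning of lists of partial assignments [16].

*Contributions.* We prove three results about the worst-case improvement.

1. If the rows of the announcement have range at most $W$, trust is within a factor of $3+W/\Delta$ of the best defense. For every $W\ge3\Delta$, it can be worse by a factor of $W/(5\Delta)$ (Theorem 1).
2. A defense computed from $m+1$ linear programs (LPs) is always within a factor of 4 (Theorem 2).
3. Unless NP = RP, no deterministic polynomial-time defense guarantees $4-\varepsilon$ for any fixed $\varepsilon>0$ (Theorem 3).

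Theorems 2 and 3 also cover entrywise budgets, where the threshold is 3.

*Structure.* Section II formulates the victim's problem. Section III analyzes trust, derives the defense, and proves the lower bound. Section IV works through an example, and Section V concludes.

*Notation.* We write $[n]=\{1,\dots,n\}$, $e_i$ for a standard basis vector, $\mathbf 1$ for the all-ones vector, and $\mathbf 1_S$ for the indicator of $S$. The probability simplices on $[n]$ and on a finite set $\Omega$ are $\Delta(n)$ and $\Delta(\Omega)$. We put $y(S)=\sum_{j\in S}y_j$. Vector inequalities are entrywise, and inputs to algorithms are rational.

## II. Preliminaries and Problem Formulation

### A. Zero-Sum Games

In a game $G\in\mathbb R^{m\times n}$, the row player (he) pays $x^\top Gy$ to the column player (she). The security level of $y\in\Delta(n)$ and the value of the game are
$$f_G(y)=\min_i\,(Gy)_i,\qquad v_G=\max_{y\in\Delta(n)}f_G(y).$$
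The maximizers are her *security strategies*.

### B. Problem Formulation

The row player is the deceiver. He announces $A=G+D$, where $D$ is limited by a known budget $\Delta>0$. We treat two deception sets together, indexed by $\gamma\in\{1,2\}$:
$$\mathcal D_1=\Big\{D:\max_j\sum_i|D_{ij}|\le\Delta\Big\},\qquad \mathcal D_2=\Big\{D:\max_{i,j}|D_{ij}|\le\Delta\Big\}.$$
The model of [1] is $\gamma=1$. Both sets are symmetric, so the true games consistent with $A$ form the set $A+\mathcal D_\gamma$. Like the robust victim of [1], our victim regards all of them as possible. If she plays $y$ and the deceiver responds optimally, his improvement is $v_G-f_G(y)$.

**Definition 1 (Regret).** For an announcement $A$, let
$$R(y)=\max_{G\in A+\mathcal D_\gamma}\big(v_G-f_G(y)\big),\qquad R^\star=\min_{y\in\Delta(n)}R(y).$$
A *defense with factor $c$* maps every $(A,\Delta)$ to a strategy $y$ with $R(y)\le cR^\star$.

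We use three immediate properties of the deception sets. Let $E\in\mathcal D_\gamma$ and $y\in\Delta(n)$.

- **(P1)** $|(Ez)_i|\le\Delta\|z\|_1$ for all $z\in\mathbb R^n$ and all $i$.
- **(P2)** $(Ey)_l-(Ey)_i\le\gamma\Delta$ for all $i,l$. Among any $t$ rows, some row $i$ has $(Ey)_i\le(\gamma-1+1/t)\Delta$.
- **(P3)** $\mathcal D_\gamma$ contains every matrix that has one row in $[-\Delta,\Delta]^n$ and all remaining entries equal to $(\gamma-1)\Delta$.

**Remark 1.** Defenses must be compared on each announcement separately. Trust always gives $R\le2\Delta$, and on the $1\times n$ zero matrix every strategy has $R\ge2\Delta(1-1/n)$. A bound in terms of $\Delta$ alone therefore cannot show any advantage over trust.

## III. Defensive Strategy Derivation

Section III-A bounds the cost of trust, and Section III-B gives our defense. Sections III-C and III-D prove the lower bound.

### A. The Trusting Victim

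For each row, consider the game in which that row alone is lowered. Define
$$\bar v_i=v_{A-\gamma\Delta e_i\mathbf 1^\top}+\gamma\Delta,\qquad \rho(y)=\max_i\big(\bar v_i-(Ay)_i\big).\tag{1}$$
Equivalently, $\bar v_i$ is the value of $A$ after every row except $i$ is raised by $\gamma\Delta$.

**Lemma 1.** For all $u,y\in\Delta(n)$:

(a) $\frac{\gamma\Delta}{2}\|u-y\|_1\le R(u)+f_A(u)-f_A(y)$;

(b) $v_A-f_A(u)\le\rho(u)\le R(u)$;

(c) $R(y)\le R(u)+\rho(y)+\Delta\|u-y\|_1$.

*Proof.* For a row $i$ and a set $S$ of columns, let $B=A-\gamma\Delta e_i\mathbf 1_S^\top$. By (P3), adding $(\gamma-1)\Delta$ to every entry of $B$ gives a game in $A+\mathcal D_\gamma$. Adding a constant does not affect improvement, so
$$R(u)\ge v_B-f_B(u)\ge v_B-(Au)_i+\gamma\Delta\,u(S).\tag{2}$$

For (a), let $i$ attain $f_A(u)$ and let $S=\{j:u_j>y_j\}$. Then $v_B\ge f_B(y)\ge f_A(y)-\gamma\Delta\,y(S)$ and $u(S)-y(S)=\frac12\|u-y\|_1$. Substitute these in (2).

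For (b), taking $S=[n]$ in (2) gives $R(u)\ge\bar v_i-(Au)_i$ for every $i$. The first inequality follows from $\bar v_i\ge v_A$.

For (c), fix $E\in\mathcal D_\gamma$ and a row $i$. By (P2),
$$f_{A+E}(u)-(Eu)_i\le\min_l\big((Au)_l+\gamma\Delta\,\mathbf 1[l\ne i]\big)\le\bar v_i.$$
Since $v_{A+E}\le R(u)+f_{A+E}(u)$, we obtain
$$v_{A+E}-((A+E)y)_i\le R(u)+\bar v_i-(Ay)_i+(E(u-y))_i.$$
Apply (P1), and maximize over $i$ and $E$. ∎

Let $W(A)=\max_{i,j,j'}(A_{ij}-A_{ij'})$ be the largest range of a row.

**Theorem 1.** Let $\gamma=1$. Every security strategy $y$ of $A$ satisfies
$$R(y)\le\big(3+W(A)/\Delta\big)R^\star.$$
Conversely, for $W\ge3\Delta$, the announcement
$$A=\begin{bmatrix}0&-3\Delta\\0&W\end{bmatrix}\tag{3}$$
has $W(A)=W$ and the unique security strategy $e_1$, and
$$R(e_1)\ge\frac{\Delta W}{W+3\Delta},\qquad R^\star\le\frac{5\Delta^2}{W+3\Delta}.$$

*Proof.* Let $R(u)=R^\star$. As $f_A(u)\le f_A(y)$, Lemma 1(a) gives $\|u-y\|_1\le2R^\star/\Delta$. The rows of any $G\in A+\mathcal D_1$ have range at most $W(A)+2\Delta$, and the entries of $u-y$ sum to zero. Hence
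$$f_G(u)-f_G(y)\le\tfrac12\big(W(A)+2\Delta\big)\|u-y\|_1\le\big(2+W(A)/\Delta\big)R^\star.$$
Adding $v_G-f_G(u)\le R^\star$ proves the first claim.

For (3), write $y_t=(1-t,t)$ and $t_0=\Delta/(W+3\Delta)$. Since $f_A(y_t)=-3\Delta t$, the only security strategy is $e_1$. In the game $G=A-\Delta e_2\mathbf 1^\top$, we have $f_G(e_1)=-\Delta$ and $f_G(y_{t_0})=-3\Delta t_0$. This proves the bound on $R(e_1)$.

For any $E\in\mathcal D_1$, the larger entry in the first row of $A+E$ is $E_{11}$, so $v_{A+E}\le E_{11}$. Against $y_t$, the two rows pay at least $E_{11}-5\Delta t$ and $E_{21}+(W-2\Delta)t$. Because $E_{11}-E_{21}\le\Delta$,
$$R(y_t)\le\max\{5\Delta t,\ \Delta-(W-2\Delta)t\}.\tag{4}$$
At $t=t_0$, both terms equal $5\Delta^2/(W+3\Delta)$. ∎

**Remark 2.** For fixed $W$ and small $\Delta$, trust concedes order $\Delta$ in (3), while the best defense concedes at most order $\Delta^2$. This is consistent with [1, Theorem 1], which concerns the worst-case payoff $f_A(y)-\Delta$.

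### B. An Efficient Defense

The games in (1) differ from $A$ by matrices with identical columns. Such matrices are used in [1] to simplify the deceiver's search. Here, $m$ of them suffice for the victim.

> **Algorithm 1: Low-Regret Defense**
>
> **Input:** announcement $A$, budget $\Delta$, and $\gamma\in\{1,2\}$.
>
> 1. For each $i\in[m]$, compute $\bar v_i$ by solving the game in (1).
> 2. Minimize $s-\frac2\gamma t$ over $y\in\Delta(n)$ and $s,t\in\mathbb R$, subject to $(Ay)_i\ge\bar v_i-s$ and $(Ay)_i\ge t$ for all $i$.
> 3. Return an optimal $y$.

Put $\kappa=2+2/\gamma$. Thus $\kappa=4$ in the model of [1], and $\kappa=3$ for entrywise budgets.

**Theorem 2.** Algorithm 1 solves $m+1$ LPs. Its output $\hat y$ satisfies $R(\hat y)\le\kappa R^\star$ and $f_A(\hat y)\ge v_A-R^\star$.

*Proof.* The output minimizes $\rho-\frac2\gamma f_A$. Let $R(u)=R^\star$. Parts (c) and (a) of Lemma 1, followed by the optimality of $\hat y$ and part (b), give
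$$
\begin{aligned}
R(\hat y)&\le\big(1+\tfrac2\gamma\big)R^\star+\rho(\hat y)-\tfrac2\gamma f_A(\hat y)+\tfrac2\gamma f_A(u)\\
&\le\big(1+\tfrac2\gamma\big)R^\star+\rho(u)\le\kappa R^\star.
\end{aligned}
$$
For the second claim, put $g=v_A-f_A$. By part (b) and optimality,
$$\big(1+\tfrac2\gamma\big)g(\hat y)\le\rho(\hat y)+\tfrac2\gamma g(\hat y)\le\rho(u)+\tfrac2\gamma g(u)\le\big(1+\tfrac2\gamma\big)R^\star.\qquad∎$$

**Remark 3.** The second inequality says that the defense gives up at most $R^\star$ in worst-case payoff, compared with the robust victim of [1].

### C. Hiding a Direction in a Polytope

To match Theorem 2, we construct a polytope of distributions around a known distribution $\pi$. Its points can move appreciably away from $\pi$ only by adding mass to one small set, and that set encodes the solution of a satisfiability problem.

We use the smooth and strong canonical PCP theorem in the following special case.

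**Fact 1 (Paradise [10]).** There are constants $d\in\mathbb N$ and $\alpha>0$, and a polynomial-time algorithm with the following properties. Given a CNF formula $\varphi$, it outputs a length $N$ and a list of tests. Each test is a predicate on between 1 and $d$ bits of a string in $\{0,1\}^N$.

- Each position is read by at most a fraction $d/N$ of the tests.
- If $\varphi$ has exactly one satisfying assignment, then some string $w$ passes every test, and a string at relative Hamming distance $\delta$ from $w$ fails at least a fraction $\alpha\delta$ of the tests.
- If $\varphi$ is unsatisfiable, then every string fails at least a fraction $\alpha$ of the tests.

In Lemmas 2 and 3, $\varphi$ has at most one satisfying assignment. If it has none, set $w=(\bot,\dots,\bot)$. Every binary string is then at distance 1 from $w$, so the bound $\alpha\delta$ holds in both cases.

Let $Q$ consist of the vectors $x\in[0,1]^N$ such that
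$$\sum_l|x_{i_l}-a_l|\ge\tfrac14$$
for every test, with positions $(i_l)$, and every bit pattern $(a_l)$ that it rejects. These constraints are linear on $[0,1]^N$.

**Lemma 2.** Let $x\in Q$ and $x'\in[0,1]^N$. Draw $i$ uniformly from $[N]$, and then independent bits $a,a'$ with means $x_i,x'_i$. With $C=1+4d/\alpha$,
$$\Pr[a\ne w_i]\le C\Pr[a\ne a'].$$

*Proof.* Let $F=\mathbb E_i\min(x_i,1-x_i)$, so that $\Pr[a\ne a']\ge F$. Round $x$ to a nearest binary string $\bar x$. Every test failed by $\bar x$ has $\sum_l\min(x_{i_l},1-x_{i_l})\ge1/4$. The average of this sum over all tests is at most $dF$. Thus $\bar x$ fails at most a fraction $4dF$ of the tests, and its distance from $w$ is at most $4dF/\alpha$. Finally, $\Pr[a\ne\bar x_i]=F$. ∎

We amplify Lemma 2 by asking for $h$ positions in turn. A *history* is a sequence $\sigma=(i_1,a_1,\dots,i_t,a_t)$ of positions and bits, with $t\le h$. A *responder* is a nonnegative function $X$ on histories, with $X(\emptyset)=1$, such that
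$$X(\sigma,i,0)+X(\sigma,i,1)=X(\sigma),\qquad \sum_lX(\sigma,i_l,1-a_l)\ge\tfrac14X(\sigma).\tag{5}$$
Here $\sigma$ ranges over histories with fewer than $h$ rounds, $i$ over positions, and $(i_l,a_l)_l$ over rejected patterns.

After a history with $X(\sigma)>0$, the responder answers position $i$ with a bit of mean $x_i=X(\sigma,i,1)/X(\sigma)$. By (5), this vector $x$ lies in $Q$. If $\varphi$ is satisfiable, always answering $w_i$ defines the *honest* responder.

A random *question* $c=(i_1,\dots,i_h,T)$ consists of independent uniform positions and an independent set $T\subseteq[h]$. To draw $T$, choose $\ell$ uniformly from $[L]$ and include each round independently with probability $2^{-\ell}$. The responder receives the positions one at a time and does not see $T$. Its *answer* is the string $(a_t)_{t\in T}$, whose distribution $X_c$ is linear in $X$.

The *correct* answer is $w_c=(w_{i_t})_{t\in T}$ when $\varphi$ is satisfiable. Otherwise we put $w_c=\bot$, so that no answer is correct. The next lemma shows that incorrect answers are spread thinly.

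**Lemma 3.** For every $\delta>0$, there are $h$ and $L$, depending only on $\delta$, such that every responder satisfies
$$\mathbb E_c\sum_{a\ne w_c}X_c(a)^2\le\delta.$$

*Proof.* Run the responder twice on the same question, with independent coins. The left side is the probability that both runs give the same incorrect answer. Let $Z$ count the rounds $t\in T$ in which the first run has $a_t\ne w_{i_t}$. For any positive integer $K$, the event in question implies one of the following three events.

*The set $T$ is empty.* This has probability at most $(1-2^{-L})^h$.

*The count satisfies $1\le Z<K$.* Condition on the positions and the first run, which are independent of $T$. Couple the sets for $\ell=1,2,\dots$ by starting from $[h]$ and repeatedly deleting each remaining round with probability $1/2$. The resulting counts are nonincreasing, and they leave any positive value with probability at least $1/2$ at each step. Each positive value is therefore taken at most twice in expectation. Averaging over $\ell$ bounds the probability by $2K/L$.

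*The answers agree and $Z\ge K$.* Condition on $T$, and let $Z_t$ be the count up to round $t$. Define
$$U_t=(1+1/C)^{Z_t}\,\mathbf 1\big[\text{the runs agree on }T\cap[t]\big].$$
Rounds outside $T$ leave $U_t$ unchanged. In a round $t\in T$, given the past of both runs, the expected multiplier is at most
$$1-\Pr[a_t\ne a'_t]+\Pr[a_t\ne w_{i_t}]/C\le1,$$
by Lemma 2. Hence $\mathbb EU_h\le1$, and this event has probability at most $(1+1/C)^{-K}$.

Choose $K$, then $L$, then $h$, so that each of the three bounds is at most $\delta/3$. ∎

Hashing the answers now gives the required polytope.

**Lemma 4.** Fix an integer $k\ge2$ and a rational $\eta\in(0,1)$. From CNF formulas $\varphi_1,\dots,\varphi_k$, one can construct in polynomial time:

- a distribution $\pi$ on a finite set $\Omega$;
- a system of affine inequalities whose solution set is a polytope $\Xi\subseteq[0,1]^r$;
- affine maps $\lambda$ and $p$ on $\mathbb R^r$ that send $\Xi$ into $\Delta(k)$ and $\Delta(\Omega)$, respectively.

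All coefficients are polynomially bounded. Some point satisfies every inequality with slack at least $s_0=s_0(k,\eta)>0$.

Suppose that one formula, with index $*$, has exactly one satisfying assignment, and that the others have none. Then there is $q\in\Delta(\Omega)$ with $\pi(\operatorname{supp}q)\le\eta$ such that:

(a) for every $t\in[0,1]$, some $\xi\in\Xi$ has $\lambda(\xi)=e_*$ and $p(\xi)=tq+(1-t)\pi$;

(b) for every $\xi\in\Xi$, there is a vector $0\le q'\le q$ whose mass $b=\|q'\|_1$ satisfies
$$b\le\lambda_*(\xi),\qquad\|p(\xi)-q'-(1-b)\pi\|_1\le\eta.$$

*Proof.* Put $J=\lceil4/\eta^2\rceil$, $H=\lceil J/\eta\rceil$ and $\delta=\eta^2/(4H)$, and take $h,L$ from Lemma 3. Let $N_j$ be the length that Fact 1 assigns to $\varphi_j$. We use common questions for all formulas: positions are drawn from $[N_1\cdots N_k]$ and reduced modulo $N_j$ before they are given to a responder for $\varphi_j$.

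*Construction.* A *seed* consists of $J$ independent pairs $(c_l,\psi_l)$. Here $c_l$ is a random question, and $\psi_l$ is a uniformly random function from its possible answers to $[H]$. Let $\Omega$ be the set of pairs (seed, $\tau$) with $\tau\in[H]$. Under $\pi$, the seed is drawn as described and $\tau$ is uniform and independent. Since $k,h,H,J$ are constants, $\Omega$ has polynomial size.

A responder $X$ defines another distribution $P[X]$ on $\Omega$. Draw a seed, a uniform $l\in[J]$ and an answer $a\sim X_{c_l}$, and put $\tau=\psi_l(a)$. The map $P$ is linear in $X$.

The polytope $\Xi$ describes numbers $\lambda_j$ that sum to 1 and nonnegative functions $X^j$ that satisfy (5) for $\varphi_j$, subject to $X^j(\emptyset)\le\lambda_j$. Its coordinates are $\lambda_1,\dots,\lambda_{k-1}$ and all the numbers $X^j(\emptyset)$ and $X^j(\sigma,i,1)$. The equalities express the remaining quantities as affine functions of these, so only inequalities are left. Each $X^j$ is $X^j(\emptyset)$ times a responder. Define
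$$p=\sum_jP[X^j]+\Big(1-\sum_jX^j(\emptyset)\Big)\pi.$$
Take $\lambda_j=1/k$ and $X^j(\emptyset)=1/(2k)$, and let every bit be a fair coin. This point satisfies all the inequalities with slack at least $2^{-h}/(8k)$.

*Part (a).* Let $q=P[X]$ for the honest responder $X$ of $\varphi_*$. For each seed, at most $J$ values of $\tau$ occur under $q$. Hence $\pi(\operatorname{supp}q)\le J/H\le\eta$. To obtain (a), take $\lambda=e_*$, let $X^*$ be $t$ times the honest responder, and set the other $X^j$ to zero.

*Part (b).* Consider a responder $X$ for any one of the formulas. Split $P[X]=P^++P^-$ according to whether the sampled answer is correct or incorrect. For $\varphi_*$ we have $0\le P^+\le q$, and for the other formulas $P^+=0$. Put
$$\omega_c=\sum_{a\ne w_c}X_c(a),\qquad \nu_{c,\psi}(\tau)=\sum_{a\ne w_c}X_c(a)\,\mathbf 1[\psi(a)=\tau].$$
Let $\bar\omega=\mathbb E\,\omega_c=1-\|P^+\|_1$. For fixed $c$ and $\tau$, the variable $\nu_{c,\psi}(\tau)$ has mean $\omega_c/H$ and variance at most $\sum_{a\ne w_c}X_c(a)^2/H$. The triangle inequality, Cauchy–Schwarz and Lemma 3 give
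$$
\begin{aligned}
\|P^--\bar\omega\pi\|_1&\le\mathbb E\sum_\tau\Big|\nu_{c,\psi}(\tau)-\frac{\omega_c}H\Big|+\mathbb E\Big|\frac1J\sum_l\omega_{c_l}-\bar\omega\Big|\\
&\le\sqrt{H\delta}+J^{-1/2}\le\eta.
\end{aligned}
$$
Sum these estimates over the $k$ responders with weights $X^j(\emptyset)$, which total at most 1. This proves (b), with $q'$ equal to $X^*(\emptyset)$ times the vector $P^+$ of responder $*$. In particular, $b\le X^*(\emptyset)\le\lambda_*$. ∎

### D. The Lower Bound

We now turn Lemma 4 into an announcement. Set $\Delta=1$, let $1/\eta\ge10$ be an integer, and define
$$\beta=\frac2{2+\gamma},\qquad\theta=\gamma\beta=2(1-\beta).$$
Then $\theta\in\{2/3,1\}$ and $\theta+2=\kappa\theta$. In this subsection, constants in $O(\cdot)$ are absolute; in particular, they do not depend on $k$. For vectors, $O(\cdot)$ refers to the $\ell_1$ norm.

The columns form three blocks, indexed by $\Omega$, $[r]$ and a second copy of $[r]$. Vectors on $\Omega$ are extended by zeros. Each $\xi\in\Xi$ is encoded by the strategy
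$$Y(\xi)=\Big((1-\eta-\eta^2)\pi+\eta\,p(\xi),\ \ \tfrac{\eta^2}r\xi,\ \ \tfrac{\eta^2}r(\mathbf 1-\xi)\Big).$$
The same formula defines $Y$ on all of $\mathbb R^r$. For an arbitrary strategy $y$, let $\xi(y)$ be $r/\eta^2$ times its second block, and write $\lambda(y)=\lambda(\xi(y))$.

Every affine function on the simplex is the payoff of some row. The announcement $A$ has three kinds of rows:

- *Floor rows:* $1/\eta$ rows with payoff $0$.
- *Selector rows:* for each $j\in[k]$, a row with payoff $\gamma-5\eta+\theta\eta\,\lambda_j(y)$.
- *Penalty rows:* rows with payoff $3+Mg(y)$. Here $g$ ranges over the slacks of the inequalities of $\Xi$ at $\xi(y)$, and over the coordinates of $\pm\big(y-Y(\xi(y))\big)$.

For $\xi\in\Xi$, we have $f_A(Y(\xi))=0$, and every penalty row pays at least 3 against $Y(\xi)$. Hence $v_A=0$.

Call $y$ *viable* if $f_A(y)\ge-2$. A viable $y$ has $g(y)\ge-5/M$ for every penalty row. Mixing $\xi(y)$ with the point of slack $s_0$, with weight $5/(Ms_0)$ on the latter, gives a point $\xi'\in\Xi$. All dimensions and coefficients are polynomially bounded, as is $\xi(y)$. We may therefore fix a polynomially bounded $M$ such that, for every viable $y$,
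$$\|y-Y(\xi')\|_1\le\eta^2,\qquad\|\lambda(y)-\lambda(\xi')\|_1\le\eta.\tag{6}$$

Under the hypothesis of Lemma 4, part (b) then assigns to each viable $y$ a vector $0\le q'\le q$ of mass $b$ such that
$$y=\pi+\eta(q'-b\pi)+O(\eta^2),\qquad\lambda_*(y)\ge b-\eta,\qquad\lambda_j(y)\le1-b+\eta\quad(j\ne*).\tag{7}$$

**Lemma 5.** Suppose that $\varphi_*$ has exactly one satisfying assignment and the other formulas have none. Then:

(a) $R^\star\le\theta\eta+O(\eta^2)$;

(b) every viable $y$ satisfies $R(y)\ge\kappa\theta\eta\,(1-\lambda_*(y))-O(\eta^2)$.

*Proof.* (a) Let $u$ encode the point of Lemma 4(a) with $t=\beta$. Then $\lambda(u)=e_*$ and
$$u=\pi+\eta\beta(q-\pi)+O(\eta^2).$$
Fix $E\in\mathcal D_\gamma$, and let $z$ be a security strategy of $G=A+E$. It is viable, because $f_A(z)\ge f_G(z)-1\ge f_G(u)-1\ge-2$. Take $q'$ and $b$ from (7) applied to $z$.

Let row $i$ attain $f_G(u)$. It is not a penalty row, since those pay at least 2 in $G$ against $u$, while floor rows pay at most 1.

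We have two upper bounds on $v_G=f_G(z)$. Property (P2), applied to the floor rows, gives $v_G\le\gamma-1+\eta$. Also $v_G\le(Gz)_i$. Average these with weights $\mu$ and $1-\mu$, where $\mu=\eta(\beta-b)_+$ and $t_+=\max(t,0)$. By (P1),
$$v_G-f_G(u)\le\mu(\gamma-1+\eta)+\big[(1-\mu)(Az)_i-(Au)_i\big]+\|(1-\mu)z-u\|_1.\tag{8}$$
Since $\mu z=\mu\pi+O(\eta^2)$,
$$(1-\mu)z-u=\eta(q'-\beta q)-\eta(b-\beta)_+\pi+O(\eta^2).$$
Writing $q'-\beta q=(1-\beta)q'-\beta(q-q')$ shows that the norm in (8) is at most $\eta\,\Gamma(b)+O(\eta^2)$, where
$$\Gamma(b)=(1-\beta)b+\beta(1-b)+(b-\beta)_+.$$

Suppose first that $i$ is a floor row or selector row $*$. By (6), $\lambda_*(z)\le1+\eta$, so the bracket in (8) is at most $\eta^2$. Thus (8) is at most
$$\eta\big[(\gamma-1)(\beta-b)_++\Gamma(b)\big]+O(\eta^2).$$
The coefficient of $\eta$ is convex in $b\in[0,1]$. It equals $\gamma\beta=\theta$ at $b=0$, and $2(1-\beta)=\theta$ at $b=1$. It is therefore at most $\theta$.

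Suppose next that $i$ is a selector row $j\ne*$. By (7), the bracket in (8) is at most $-\mu\gamma+\theta\eta(1-b)+O(\eta^2)$. The coefficient of $\eta$ in the resulting bound is
$$-(\beta-b)_++\theta(1-b)+\Gamma(b)=\theta(1-b)+2(1-\beta)b=\theta.$$
As $E$ was arbitrary, $R(u)\le\theta\eta+O(\eta^2)$.

(b) Let $S=\operatorname{supp}q$. In selector row $*$, let $E$ equal $+1$ on $S$ and $-1$ on all other columns. Let every other entry of $E$ equal $\gamma-1$. By (P3), $G=A+E$ is consistent with $A$.

Let $z$ encode the point of Lemma 4(a) with $t=1$. Then $z(S)\le\pi(S)+\eta\le2\eta$, so
$$(Gz)_*=\gamma-5\eta+\theta\eta-1+2z(S)\le\gamma-1.$$
Every other row pays at least $\gamma-1$ against $z$, because $Az\ge0$. Hence $v_G\ge f_G(z)=(Gz)_*$, and
$$R(y)\ge(Gz)_*-(Gy)_*=\theta\eta\big(1-\lambda_*(y)\big)+2\big(z(S)-y(S)\big).$$
Now apply (7) to $y$. Using $\pi(S)\le\eta$,
$$z(S)-y(S)=\eta(1-b)+O(\eta^2)\ge\eta\big(1-\lambda_*(y)\big)-O(\eta^2).$$
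The claim follows from $\theta+2=\kappa\theta$. ∎

**Theorem 3.** Fix $\gamma\in\{1,2\}$ and $\varepsilon\in(0,1)$. Unless NP = RP, there is no deterministic polynomial-time defense with factor $\kappa-\varepsilon$. This holds even when $\Delta=1$ and the entries of $A$ are bounded by a polynomial in $m+n$.

*Proof.* Suppose such a defense exists, and put $k=2\lceil6/\varepsilon\rceil$. Given $k$ formulas as in Lemma 5, construct $A$ and let $y$ be the output of the defense. Lemma 5(a) gives
$$R(y)\le(\kappa-\varepsilon)\theta\eta+O(\eta^2).$$
For small $\eta$ this makes $y$ viable, because $R(y)\ge v_A-f_A(y)=-f_A(y)$. Lemma 5(b) then yields
$$\lambda_*(y)\ge\varepsilon/\kappa-O(\eta)\ge\varepsilon/5,$$
once $\eta$ is a sufficiently small constant depending on $\varepsilon$. By (6), $\|\lambda(y)\|_1\le1+\eta\le6/5$. So at most $6/\varepsilon\le k/2$ indices have $\lambda_j(y)\ge\varepsilon/5$. We can thus discard half of the formulas in polynomial time while keeping the satisfiable one.

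Now let $\varphi$ have exactly one satisfying assignment. Starting from the empty prefix, maintain at most $k/2$ distinct assignments to the first $t$ variables, one of which extends to the solution. Extend each of them by one bit in both ways, and conjoin each extension with $\varphi$. Pad the list to length $k$ with unsatisfiable formulas. Exactly one formula on this list is satisfiable, and it has exactly one solution. The procedure above therefore reduces the list to at most $k/2$ prefixes of length $t+1$, including the correct one.

When all variables are fixed, test the remaining assignments. This finds the solution of every uniquely satisfiable formula in polynomial time. On other inputs, we reject if a list grows too long or no assignment passes the test, so no unsatisfiable formula is accepted. By Valiant and Vazirani [11], a polynomial-time algorithm that accepts every uniquely satisfiable formula and rejects every unsatisfiable one implies NP = RP. ∎

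**Remark 4.** For $\gamma=1$, the factor splits as $1+3$. To first order, the best defense concedes at most $2\eta/3$. A victim who cannot identify the index $*$ loses about $2\eta/3$ on its selector row, and a further $2\eta$ by placing too little mass on the hidden set $S$.

## IV. Examples

Take $\gamma=1$, $\Delta=1$ and $W=97$ in (3). The announcement and one consistent true game are
$$A=\begin{bmatrix}0&-3\\0&97\end{bmatrix},\qquad G=\begin{bmatrix}0&-3\\-1&96\end{bmatrix}.$$
Here $v_G=-0.03$. A trusting victim plays $e_1$ and receives $-1$, so the improvement is $0.97$.

This announcement is an optimal deception for $G$ in the sense of [1]. Indeed, in any admissible announcement, the payoff of the first row against $(1-t,t)$ strictly decreases in $t$. It also lies strictly below the payoff of the second row for $t>1/3$. A trusting victim therefore always chooses $t\le1/3$, and her true payoff $\min\{-3t,-1+97t\}$ is at least $-1$.

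On the announcement $A$, Algorithm 1 computes $\bar v_1=0$ and $\bar v_2=0.97$. It then minimizes $\max\{3t,\ 0.97-97t\}+6t$, which gives $t=0.0097$. The upper bounds below follow from (4).

| Strategy | $t$ | Worst-case payoff | Worst-case improvement |
|---|---|---|---|
| Trusting or robust [1] | $0$ | $-1$ | at least $0.97$ |
| Algorithm 1 | $0.0097$ | $-1.0291$ | at most $0.0785$ |
| $y_{t_0}$ from Theorem 1 | $0.01$ | $-1.03$ | at most $0.05$ |

By moving less than one percent of her probability, the victim removes more than ninety percent of the gain from an optimal deception.

## V. Conclusion

Trust maximizes the victim's worst-case payoff under Honey-X deception, but it can concede arbitrarily many times the improvement that is unavoidable. Solving $m+1$ LPs brings her within a factor of 4 of the best defense. Unless NP = RP, no deterministic polynomial-time method guarantees a smaller constant. For entrywise budgets, the corresponding constant is 3.

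Our victim uses only the announcement and the budget. It remains open how much more she can achieve by also assuming that the announcement was chosen optimally.
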